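# Lower Bounds for Precedence-Constrained Scheduling on Unrelated and Related Machines, Assuming NP ⊄ SUBEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

The filtering method of Lin and Vitter rounds fractional assignments of jobs to $K$ unrelated machines, and their paper reports an $O(\log^2K)$-approximation of the makespan in the presence of precedence constraints. We determine the best ratio for arbitrary precedence constraints and fixed $K$, assuming that $\mathcal{NP}$ has no subexponential-time algorithms. Under this assumption, for every fixed $K\ge2$, no polynomial-time algorithm has ratio $K-\epsilon$. This holds even for unit jobs that are each tied to one machine, and with or without preemption. The ratio $K$ is trivial.

Under the same assumption, related machines with $K$ distinct speeds admit no ratio $K+1-\epsilon$, so related machines in general admit no constant ratio. Filtering comes within an additive $O(\log K)$ of this bound.

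The lower bounds follow from a new reduction to the multipartite ordering problem whose hardness was conjectured by Bazzi and Norouzi-Fard. They need no unique games or small-set expansion assumption.

## 1 Introduction

We consider a set $I$ of jobs with a partial order $\prec$, and a set $J=\{1,\dots,K\}$ of machine types. There are $m_j$ machines of type $j$, and job $i$ takes time $p_{ij}>0$ on each of them. A job may start only when all its predecessors are complete. The optimal makespan, with or without preemption, is at least the value of the linear program of minimizing $L$ subject to $x\ge0$ and

$$\sum_{j\in J}x_{ij}=1,\qquad i\in I,\tag{1}$$

$$\sum_{i\in I}p_{ij}x_{ij}\le m_jL,\qquad j\in J,\tag{2}$$

$$\sum_{j\in J}p_{ij}x_{ij}\le C_i\le L,\qquad i\in I,\tag{3}$$

$$C_{i'}+\sum_{j\in J}p_{ij}x_{ij}\le C_i,\qquad i'\prec i.\tag{4}$$

Two cases are of special interest. If every $m_j$ is 1, we have $K$ *unrelated machines*. If $p_{ij}$ is the size of job $i$ divided by the speed of type $j$, we have *related machines* with $K$ speeds.

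For independent jobs on unrelated machines, filtering converts a fractional solution into a schedule of length less than $4L$. This is Theorem 13 of Lin and Vitter [LiV], who credit the application to Shmoys and Tardos. They go on to report, from a personal communication, an $O(\log^2K)$-approximation for jobs with precedence constraints. The published polylogarithmic guarantees that we know of are for chains [SSW] and forests [KMP], and they depend on the number of jobs as well. For related machines with $K$ speeds, Chudak and Shmoys [ChS] use filtering to get the ratio $K+2\sqrt K+1$. For $m$ related machines of arbitrary speeds, Li [Li] gets $O(\log m/\log\log m)$. Whether a constant is possible there is one of the open problems listed in [ScW].

The known lower bounds leave room for a ratio that grows very slowly with $K$. Mastrolilli and Svensson [MaS] rule out approximation schemes for two machines, and for three machines with preemption, unless $\mathcal{NP}$ has quasi-polynomial algorithms. Guruswami, Ren, and Tang [GRT] show that every constant ratio is $\mathcal{NP}$-hard for unit jobs tied to single machines, but their number of machines grows with the instance.

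Svensson [Sve] proves the bound $2-\epsilon$ for identical machines. He starts from a bipartite ordering problem, which Bansal and Khot [BaK] showed to be hard under a variant of the unique games conjecture. Bazzi and Norouzi-Fard [BaN] conjecture that this problem remains hard with any constant number of layers. Their conjecture implies superconstant lower bounds for related machines [BaN] and for unit jobs tied to single machines [DKR].

Our main contribution is to prove the hardness of the many-layer problem from the assumption

$$\mathcal{NP}\not\subseteq\mathrm{SUBEXP}=\bigcap_{\xi>0}\mathrm{DTIME}\big(2^{n^\xi}\big).\tag{5}$$

It follows under (5) that the approximation threshold for a fixed number $K$ of unrelated machines is exactly $K$. For $K$ speeds or $K$ types, the threshold lies between $K+1$ and $K+1+(1+1/K)\ln(K+1)$. Thus, under (5), no polynomial-time method has a ratio polylogarithmic in $K$ for arbitrary precedence constraints.

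The reduction has three phases.

**Phase 1** [Expand.] A theorem of Khot and Saket [KhS] supplies a bipartite graph. It is hard to tell whether some set $S$ of small density $\beta$ has few neighbors, or whether all sets of comparable density have almost every vertex as a neighbor.

**Phase 2** [Layer.] We form layers whose vertices are long tuples of singletons and neighborhoods. If $S$ exists, counting the entries that meet $S$ orders all the layers consistently. Otherwise, a sharp threshold argument shows that any two large sets in consecutive layers are joined by an arc.

**Phase 3** [Schedule.] We read the arcs as precedence constraints. In the first case the layers can be pipelined. In the second case they must run almost one after another.

Phase 2 is the new step, and it is presented in Section 2. Section 3 treats $K$ unrelated machines. Section 4 treats $K$ speeds and $K$ types. Section 5 lists what remains open.

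## 2 The Layer Ordering Problem

A *layered graph* has disjoint vertex sets $W_1,\dots,W_k$ of a common size $n$, and each arc leads from some $W_\ell$ to $W_{\ell+1}$.

**Definition 1** A layered graph is *$(Q,\delta)$-ordered* if its vertices can be labeled from $\{1,\dots,Q\}$ so that

- labels never decrease along an arc, and
- in each layer, each label occurs between $(1-\delta)n/Q$ and $(1+\delta)n/Q$ times.

It is *$\delta$-connected* if, for all $\ell<k$ and all $A\subseteq W_\ell$ and $B\subseteq W_{\ell+1}$ with $|A|,|B|\ge\delta n$, some arc leads from $A$ to $B$. The problem $\mathrm{Layers}(k,Q,\delta)$ is to distinguish $(Q,\delta)$-ordered graphs with $k$ layers from $\delta$-connected ones.

Up to a renaming of parameters, the conjecture of [BaN] is that this problem is $\mathcal{NP}$-hard for all constants $k,Q,\delta$. The case $k=2$ is the problem of Bansal and Khot. Manurangsi [Man] proves the case $k=Q=2$ hard under the small-set expansion hypothesis.

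**Definition 2** An instance of $\mathrm{Expansion}(\beta,\gamma)$ is a bipartite graph with sides $V$ and $U$. We write $N(\cdot)$ for neighborhoods. The problem is to distinguish between two cases:

- *Yes:* some $S\subseteq V$ has $|S|\ge\beta|V|$ and $|N(S)|\le\gamma|U|$.
- *No:* every $S\subseteq V$ with $|S|\ge\gamma\beta|V|$ has $|N(S)|\ge(1-\gamma)|U|$.

The following result, which rests on Khot's quasi-random PCP [Kho], is the only hardness result needed for our bounds under (5).

**Lemma 1** [KhS] *For all constants $\gamma,\xi>0$, there are a constant $\beta>0$ and a deterministic reduction from SAT to $\mathrm{Expansion}(\beta,\gamma)$ that takes time $2^{O(m^\xi)}$ on formulas of size $m$.*

Khot and Saket state the No case for sets of density $\tau\beta$, where $\tau>0$ is a further arbitrary constant. Taking $\tau=\gamma/2$ and replacing $\beta$ by $1/\lceil1/\beta\rceil$, we may assume that $1/\beta$ is an integer.

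The main result of this section is the following theorem. The construction appears in Section 2.1, and the two cases are analyzed in Sections 2.2 and 2.4.

**Theorem 1** *For all integers $k,Q\ge2$ and all $0<\delta<1/2$, there is a $\gamma>0$, with $1/\gamma$ an integer, that has the following property. For every fixed $\beta$ with $1/\beta$ a positive integer, $\mathrm{Expansion}(\beta,\gamma)$ reduces to $\mathrm{Layers}(k,Q,\delta)$ in deterministic polynomial time.*

It is essential that $\gamma$ does not depend on $\beta$, since Lemma 1 chooses $\beta$ after $\gamma$.

**Corollary 1** *Assuming (5), $\mathrm{Layers}(k,Q,\delta)$ has no polynomial-time algorithm for any fixed $k,Q\ge2$ and $0<\delta<1/2$.*

*Proof:* Take $\gamma$ from Theorem 1. For each $\xi>0$, Lemma 1 followed by Theorem 1 and the supposed algorithm decides SAT in time $2^{O(m^\xi)}$. This contradicts (5). □

**Corollary 2** *If $\mathrm{Layers}(2,Q,\delta)$ is $\mathcal{NP}$-hard for all $Q$ and $\delta$, then $\mathrm{Layers}(k,Q,\delta)$ is $\mathcal{NP}$-hard for all $k$, $Q$, and $\delta$. That is, the conjecture of [BaN] is equivalent to its bipartite case.*

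*Proof:* Take $\gamma$ from Theorem 1, and put $Q'=2/\gamma$, $\beta=1/(2Q')$, and $\delta'=\gamma\beta$. An instance of $\mathrm{Layers}(2,Q',\delta')$ is an instance of $\mathrm{Expansion}(\beta,\gamma)$ with $V=W_1$ and $U=W_2$. In the ordered case, let $S$ consist of the vertices of $W_1$ labeled $Q'$. Its neighbors are also labeled $Q'$, so there are at most $\gamma n$ of them. In the connected case, a set of size at least $\delta'n$ has fewer than $\delta'n\le\gamma n$ nonneighbors. □

### 2.1 The Construction

Let $r=\lceil64k/\delta^2\rceil$. Let $\Lambda\ge kr$ be an integer that depends only on $k,Q,\delta$; it is fixed in Section 2.2. We set $\gamma=1/\Lambda$. For real $t\in[1,k]$, define

$$a_t=\frac{\Lambda+tr}{\beta},\qquad b_t=\frac{tr}{\gamma},\qquad D=a_k+b_k,\qquad M=D^2.$$

These are constants, and $a_t$ and $b_t$ are integers when $t$ is. We replace each vertex of $V$ by $1/\beta$ copies. This preserves both cases of Definition 2 and makes $\beta|V|$ an integer.

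A *configuration* is an $M$-tuple $y=(y_1,\dots,y_M)$ of subsets of $V$. At time $t$, a triple $(s,v,u)\in(0,M]\times V\times U$ *denotes* the set

$$\begin{cases}\{v\}&\text{if }s\le a_t,\\ N(u)&\text{if }s>M-b_t,\\ \emptyset&\text{otherwise.}\end{cases}\tag{6}$$

The first two cases are disjoint, since $a_t+b_t\le D\le M$. Let $\nu_t$ be the distribution of the configuration denoted by $M$ independent uniform triples. Each entry is then a random singleton with probability $a_t/M$, a random neighborhood with probability $b_t/M$, and empty otherwise. The device of drawing on the order of $1/\beta$ random vertices in order to catch a set of density $\beta$ is familiar from Raghavendra and Steurer [RaS].

The layer $W_\ell$ is a copy of $(\{1,\dots,M\}\times V\times U)^M$. We use the same letter for a vertex of $W_\ell$ and for the configuration that it denotes at time $\ell$. A uniform vertex of $W_\ell$ thus has distribution $\nu_\ell$.

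For configurations $x$ and $y$, let

$$d(x,y)=\min_\pi\big|\{h: x_h\not\subseteq y_{\pi(h)}\}\big|,$$

where $\pi$ ranges over the permutations of $\{1,\dots,M\}$. We draw an arc from $x\in W_\ell$ to $y\in W_{\ell+1}$ if and only if $d(x,y)<r$. Each layer has $n=(M|V||U|)^M$ vertices, and $M$ is a constant, so the construction takes polynomial time.

### 2.2 Ordering the Layers

In this section we prove that a Yes instance gives a $(Q,\delta)$-ordered graph. Shrink $S$ so that $|S|=\beta|V|$, and let $Z(y)$ be the number of entries of $y$ that meet $S$.

A superset of an entry that meets $S$ also meets $S$. Hence $Z(x)\le Z(y)+d(x,y)$, and the quantity

$$T(y)=\frac{Z(y)+\ell r-\Lambda}{\sqrt\Lambda},\qquad y\in W_\ell,$$

increases along every arc.

For a uniform $y\in W_\ell$, the count $Z(y)$ is binomial with $M$ trials and mean

$$\mu=a_\ell\beta+b_\ell\frac{|N(S)|}{|U|}\in[\Lambda,\ \Lambda+2kr].$$

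Since $\mu\le D$, its variance $\mu-\mu^2/M$ lies in $[\mu-1,\mu]$. Thus both the mean and the variance of $Z(y)+\ell r$ are within $3kr$ of $\Lambda$.

By the Berry–Esseen theorem, the distribution function of $T(y)$ differs from the standard normal one by $O(\Lambda^{-1/2})$ at every point. The implied constant depends only on $k$ and $r$. In particular, it does not depend on $\beta$ or $M$. We fix $\Lambda$ so that the difference is at most $\delta/(2Q)$.

Cut the real line into $Q$ consecutive intervals, each of normal measure $1/Q$. Label $y$ by the number of the interval containing $T(y)$. Labels never decrease along arcs, and the density of each label in each layer is within $\delta/Q$ of $1/Q$, as required.

### 2.3 An Isoperimetric Inequality

The No case uses an inequality of the kind introduced by Margulis [Mar] and Talagrand [Tal], and developed for general product spaces by Bobkov and Götze [BoG]. We include a proof of the form that we need.

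Let $f$ be a function of independent random variables $X_1,\dots,X_M$, each taking finitely many values. We write $\operatorname{Var}_hf$ for the conditional variance of $f$ given all the variables except $X_h$.

**Lemma 2** *If $0\le f\le1$, then*

$$\operatorname{Var}f\le\frac43\,\mathbf E\sqrt{\sum_{h=1}^M\operatorname{Var}_hf}.$$

*Proof:* Define

$$Y_h=\mathbf E[f\mid X_1,\dots,X_h]-\mathbf E[f\mid X_1,\dots,X_{h-1}],\qquad \sigma_h^2=\mathbf E[Y_h^2\mid X_1,\dots,X_{h-1}].$$

Then $\sigma_h^2\le1/4$ and $\operatorname{Var}f=\mathbf E\sum_h\sigma_h^2$. Let $\chi_h$ be the indicator of the event $\sigma_1^2+\dots+\sigma_h^2\le1$, which is determined by $X_1,\dots,X_{h-1}$. Put $G=\mathbf E\sum_h\chi_h\sigma_h^2$.

By the martingale property, $\mathbf E[\chi_h\sigma_h^2]=\mathbf E[\chi_hY_hf]$. Given all the variables except $X_h$, the variable $Y_h$ has mean 0 and variance $\sigma_h^2$. Two applications of the Cauchy–Schwarz inequality, together with $\sum_h\chi_h\sigma_h^2\le1$, now give

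$$G\le\mathbf E\sum_h\chi_h\sigma_h\sqrt{\operatorname{Var}_hf}\le\mathbf E\sqrt{\sum_h\operatorname{Var}_hf}.$$

Let $H$ be the first index with $\chi_H=0$, if there is one. The event $H=h$ is determined by $X_1,\dots,X_{h-1}$. Given these variables, the expectation of $\sigma_h^2+\dots+\sigma_M^2$ is the conditional variance of $f$, which is at most $1/4$. Therefore

$$\operatorname{Var}f\le G+\tfrac14\Pr[H\text{ exists}].$$

When $H$ exists, we have $\sum_h\chi_h\sigma_h^2>1-\sigma_H^2\ge3/4$. So $\Pr[H\text{ exists}]\le4G/3$, and $\operatorname{Var}f\le4G/3$. □

### 2.4 Connecting the Layers

In this section we complete the proof of Theorem 1 by showing that a No instance gives a $\delta$-connected graph. As in Margulis's proof of sharp thresholds [Mar], we combine an isoperimetric inequality with a formula for the derivative in $t$.

Suppose that $A\subseteq W_\ell$ and $B\subseteq W_{\ell+1}$ have density at least $\delta$, and that no arc joins them. For every configuration $y$, define

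$$f(y)=\frac1r\min\Big\{r,\ \min_{x\in A}d(x,y)\Big\}.$$

Then $f=0$ on $A$ and $f=1$ on $B$. The definition of $d$ gives three more properties:

- $f$ is invariant under permutations of the entries.
- $f$ does not increase when an entry is enlarged.
- $rf$ is an integer that changes by at most 1 when one entry is changed.

**Lemma 3** *For every $t\in[\ell,\ell+1]$, the variance of $f$ under $\nu_t$ is at least $\delta/2$.*

*Proof:* For a fixed triple, the set (6) can only grow with $t$. Hence $\nu_t(f=0)\ge\nu_\ell(f=0)\ge\delta$ and $\nu_t(f=1)\ge\nu_{\ell+1}(f=1)\ge\delta$. If $f$ has mean $c$, its variance is at least $\delta c^2+\delta(1-c)^2\ge\delta/2$. □

We now find a time at which the variance is smaller. Say that a set $e\subseteq V$ is *useful* at position $h$ of $y$ if putting $e$ in that position gives a smaller value of $f$ than putting $\emptyset$ there. The difference is then exactly $1/r$, and otherwise it is 0. Define

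$$\phi_h(y)=\Pr_{v\in V}\big[\{v\}\text{ is useful at }h\big],\qquad \psi_h(y)=\Pr_{u\in U}\big[N(u)\text{ is useful at }h\big].$$

A superset of a useful set is useful. We apply the No condition to the set of all $v$ for which $\{v\}$ is useful, and obtain

$$\phi_h(y)\ge\gamma\beta\quad\Longrightarrow\quad\psi_h(y)\ge1-\gamma\ge\tfrac12.\tag{7}$$

**Lemma 4** *There is a $t\in[\ell,\ell+1]$ such that, under $\nu_t$,*

$$\mathbf E\sqrt{a_t\phi_1}\le4\qquad\text{and}\qquad\mathbf E[b_t\psi_1]\le kr.$$

*Proof:* As $t$ grows, each entry moves probability from $\emptyset$ to a random singleton at rate $r/(\beta M)$, and to a random neighborhood at rate $r/(\gamma M)$. The product rule and the symmetry of $f$ give

$$-\frac{d}{dt}\mathbf E_{\nu_t}f=\frac1M\sum_{h=1}^M\mathbf E_{\nu_t}\Big[\frac{\phi_h}\beta+\frac{\psi_h}\gamma\Big]=\mathbf E_{\nu_t}\Big[\frac{\phi_1}\beta+\frac{\psi_1}\gamma\Big].$$

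Since $0\le f\le1$, this quantity is at most 1 for some $t\in[\ell,\ell+1]$. At that time $\mathbf E\phi_1\le\beta$ and $\mathbf E\psi_1\le\gamma$. The latter inequality gives $\mathbf E[b_t\psi_1]\le tr\le kr$.

By (7) and Markov's inequality, $\Pr[\phi_1\ge\gamma\beta]\le2\gamma$. Splitting according to this event and using the Cauchy–Schwarz inequality, we get

$$\mathbf E\sqrt{\phi_1/\beta}\le\sqrt\gamma+\sqrt{\Pr[\phi_1\ge\gamma\beta]\cdot\mathbf E[\phi_1/\beta]}\le(1+\sqrt2)\sqrt\gamma.$$

Finally, $a_t\beta\le2\Lambda=2/\gamma$, so $\mathbf E\sqrt{a_t\phi_1}\le\sqrt2\,(1+\sqrt2)<4$. □

Fix this $t$, and put $z_h=a_t\phi_h+b_t\psi_h$, so that $0\le z_h\le D$. We bound the conditional variance by the mean squared deviation from the value that $f$ takes when entry $h$ is empty. This gives

$$\operatorname{Var}_hf\le\frac{z_h}{Mr^2}.$$

If $y_1=y_h=\emptyset$, then $z_h(y)=z_1(y)$ by the symmetry of $f$. Therefore, for every $y$,

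$$\frac1M\sum_hz_h\le z_1+R,\qquad\text{where}\quad R=D\Big(\mathbf 1[y_1\ne\emptyset]+\frac1M\sum_h\mathbf 1[y_h\ne\emptyset]\Big).$$

Each entry is nonempty with probability at most $D/M=1/D$, so $\mathbf ER\le2$. By Lemma 4 and the subadditivity and concavity of the square root,

$$\mathbf E\sqrt{\sum_h\operatorname{Var}_hf}\le\frac{\mathbf E\sqrt{a_t\phi_1}+\sqrt{\mathbf E[b_t\psi_1]}+\sqrt{\mathbf ER}}{r}\le\frac6r+\sqrt{\frac kr}\le\frac\delta4.$$

The last step uses $r\ge64k/\delta^2$. Lemma 2 now gives $\operatorname{Var}f\le\delta/3$, which contradicts Lemma 3. Hence some arc joins $A$ to $B$, and Theorem 1 is proved.

## 3 Scheduling on K Unrelated Machines

On $K$ unrelated machines, we may run the jobs one at a time in a topological order, each on its fastest machine. The makespan is $\sum_i\min_jp_{ij}$, which is at most $K$ times the optimum, with or without preemption. Our main result in this section is that this ratio is optimal under (5).

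**Theorem 2** *Fix $K\ge2$ and $\epsilon>0$. Assuming (5), there is no polynomial-time $(K-\epsilon)$-approximation for the makespan on $K$ unrelated machines with arbitrary precedence constraints, with or without preemption. This is true even if every job has unit length and can run on only one machine.*

Chains would not suffice for such a statement, since unit jobs that form chains and are tied to single machines admit the ratio $O(\log K/\log\log K)$ [BKS]. The proof is given in Sections 3.1 and 3.2. The passage from layered graphs to schedules follows [BaN, DKR].

### 3.1 Bounding the Overlap

Suppose that each vertex of a layered graph is replaced by a nonempty set of jobs. For each arc, let all jobs of its tail precede all jobs of its head.

**Lemma 5** *Let the graph be $\delta$-connected, where $\delta<1/2$. For every schedule of makespan $L$, preemptive or not, there are times $0\le t_1\le\dots\le t_{k+1}=L$ with the following property. For each $\ell$, at least $(1-2\delta)n$ vertices of $W_\ell$ have all their jobs processed entirely within $[t_\ell,t_{\ell+1}]$.*

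*Proof:* A vertex starts when the first of its jobs starts, and ends when the last of them ends. For $\ell\le k$, let $t_\ell$ be the $\lceil\delta n\rceil$th smallest starting time in $W_\ell$. Fewer than $\delta n$ vertices of $W_\ell$ start before $t_\ell$.

For $\ell<k$, at least $\delta n$ vertices of $W_{\ell+1}$ start by time $t_{\ell+1}$. None of them has an arc from a vertex that ends after $t_{\ell+1}$. Hence fewer than $\delta n$ vertices of $W_\ell$ end after $t_{\ell+1}$. For $\ell=k$, no vertex does.

At least $(1-2\delta)n>0$ vertices of $W_\ell$ remain. Their existence also shows that $t_\ell\le t_{\ell+1}$. □

### 3.2 The Reduction

We now prove Theorem 2. Take an instance of $\mathrm{Layers}(K,Q,\delta)$. Each vertex of $W_\ell$ becomes a job that takes time 1 on machine $\ell$ and time $P$ on the other machines. We may take $P=\infty$. If finite integer times are required, as in [LiV], any integer $P\ge Kn/\delta$ will do.

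Suppose that the graph is $(Q,\delta)$-ordered. Divide time into periods of length $(1+\delta)n/Q$. In period $\ell+q-1$, let machine $\ell$ run the jobs of $W_\ell$ labeled $q$. Every arc leads to a later period, so this is a nonpreemptive schedule. Its makespan is at most

$$(1+\delta)(1+K/Q)\,n.$$

Suppose instead that the graph is $\delta$-connected. In a schedule of makespan at most $Kn$, no job has more than a fraction $\delta$ of its processing done away from its own machine. Each of the $K$ intervals in Lemma 5 then has length at least $(1-2\delta)(1-\delta)n$. Thus every schedule has makespan at least

$$(1-3\delta)Kn.$$

For large $Q$ and small $\delta$, the quotient of the two bounds exceeds $K-\epsilon$. Theorem 2 follows from Corollary 1.

## 4 Machines of K Speeds or K Types

We now allow many machines of each type. The results of this section are the following two theorems, which are proved in Sections 4.1 and 4.2.

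**Theorem 3** *Fix $K\ge1$ and $\epsilon>0$. Assuming (5), there is no polynomial-time $(K+1-\epsilon)$-approximation for the makespan on related machines with $K$ distinct speeds and arbitrary precedence constraints, with or without preemption. In particular, assuming (5), there is no constant-factor approximation when the number of speeds is unrestricted.*

**Theorem 4** *For $K$ machine types and arbitrary precedence constraints, a deterministic polynomial-time algorithm finds a nonpreemptive schedule of makespan at most*

$$\Big(K+1+\big(1+\tfrac1K\big)\ln(K+1)\Big)\widehat L,$$

*where $\widehat L$ is the value of the linear program (1)–(4).*

For $K=1$, Theorem 3 is Svensson's bound [Sve] under a different assumption.

### 4.1 Hardness Results

We combine the geometric speeds and replicated jobs of [BaN] with the alternation of wide and narrow layers used in [Sve].

Take an instance of $\mathrm{Layers}(k,Q,\delta)$ with $k=R(K+1)$, where $R$ is a large constant. Group the layers into rounds $0,\dots,R-1$. Each round consists of *load layers* $1,\dots,K$ followed by one *delay layer*. Let $\kappa=\lceil4k^2n/\delta\rceil$. The machines and jobs are as follows:

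1. For $j=1,\dots,K$, there are $\kappa^{2(K-j)+1}$ *regular* machines of speed $\kappa^j$. Their total speed is $c_j=\kappa^{2K+1-j}$.
2. There are $Rn$ *extra* machines of speed $\kappa^K$.
3. A vertex of load layer $j$ becomes $\kappa^{2(K-j)+1}$ jobs of size $\kappa^j$. Together they fill the regular machines of speed $\kappa^j$ for one unit of time.
4. A vertex of a delay layer becomes one job of size $n\kappa^K$.

The precedence constraints are those of Section 3.1. Since $K$ is fixed, the instance has polynomial size.

Suppose that the graph is $(Q,\delta)$-ordered. We again use periods of length $(1+\delta)n/Q$. For round $\rho$ and label $q$, put $g=\rho(Q+K)+q$.

- The vertices of load layer $j$ with this round and label run in period $g+j-1$, on the regular machines of speed $\kappa^j$.
- The delay jobs with this round and label run during the $Q$ periods $g+K,\dots,g+K+Q-1$, each on an extra machine of its own.

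Label $q$ enters the next round in period $g+K+Q$, so all arcs are respected. Distinct pairs $(\rho,q)$ give distinct values of $g$, so no machine is used twice at the same time. The makespan is at most

$$(1+\delta)\big(R(1+K/Q)+1\big)\,n.\tag{8}$$

Suppose instead that the graph is $\delta$-connected, and consider a schedule of makespan at most $kn$, possibly preemptive. The interval that Lemma 5 assigns to a delay layer has length at least $n$, since it contains a whole delay job.

The interval assigned to a load layer $j$ contains at least $(1-2\delta)nc_j$ units of work on that layer. We show that almost all of this work is done by the regular machines of speed $\kappa^j$.

- Each job of the layer receives at most $kn\kappa^{j-1}$ units of work from slower machines. This is a fraction $kn/\kappa$ of its size.
- The faster regular machines have total speed at most $2c_j/\kappa$. The extra machines have total speed $Rn\kappa^K\le knc_j/\kappa$. They all run for time at most $kn$.

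The work done on the layer by all these other machines is therefore at most

$$nc_j\cdot\frac{kn+2k+k^2n}{\kappa}\le\delta nc_j.$$

So the interval has length at least $(1-3\delta)n$. Summing over the layers, we find that every schedule has makespan at least

$$(1-3\delta)R(K+1)\,n.\tag{9}$$

For large $R$ and $Q$ and small $\delta$, the quotient of (9) and (8) exceeds $K+1-\epsilon$. Theorem 3 follows from Corollary 1.

### 4.2 Filtering

We prove Theorem 4 with the algorithm of [ChS], except that we choose the filtering threshold at random, as Shmoys, Tardos, and Aardal [STA] do for facility location. Once every job has been assigned a type, the *load* of type $j$ is the total time of its jobs divided by $m_j$.

**Lemma 6** [Jaf, ChS] *For a fixed assignment of jobs to types, list scheduling has makespan at most the length of the longest chain plus the sum of the $K$ loads.*

*Proof:* Start from the job that ends last, and repeatedly pass to the predecessor that ends last. This gives a chain. Whenever no job of the chain is running, one of them is available and waiting, so all machines of its type are busy. The machines of a type are all busy for a total time at most its load. □

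Let $\widehat x$ be an optimal solution of (1)–(4). For $0<\theta\le1$, the algorithm is as follows:

1. For each job $i$, list the types in order of nonincreasing $p_{ij}$. In this order, divide $(0,1]$ into intervals of lengths $\widehat x_{ij}$.
2. Assign job $i$ to the type whose interval contains $\theta$.
3. Apply list scheduling.

If job $i$ is assigned to type $j$, then the types on which it takes time at least $p_{ij}$ have total fractional weight at least $\theta$. Hence

$$p_{ij}\le\frac1\theta\sum_{j'\in J}p_{ij'}\widehat x_{ij'}.$$

This is the filtering condition of [LiV] with $1+\epsilon=1/\theta$. By (3) and (4), every chain has length at most $\widehat L/\theta$.

Choose $\theta$ uniformly from $[1/(K+1),1]$. Its density is $1+1/K$, so $\mathbf E[1/\theta]=(1+1/K)\ln(K+1)$. Moreover, job $i$ goes to type $j$ with probability at most $(1+1/K)\widehat x_{ij}$. By (2), the expected sum of the loads is at most $(K+1)\widehat L$.

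By Lemma 6, the expected makespan satisfies the bound in Theorem 4. As $\theta$ varies, only $O(K|I|)$ different assignments occur. We try them all and keep the best schedule, which proves the theorem.

When the type of each job is prescribed, the upper and lower bounds meet.

**Corollary 3** *Fix $K\ge1$, and suppose that each job can run on only one of $K$ machine types. List scheduling has ratio $K+1$, and assuming (5), no polynomial-time algorithm has a smaller constant ratio.*

*Proof:* The upper bound, due to Jaffe [Jaf], follows from Lemma 6. For the lower bound, restrict each job of Section 4.1 to the speed on which it runs in the ordered case. The bound (8) still holds, and a restriction cannot invalidate (9). □

## 5 Conclusions

Assuming that $\mathcal{NP}$ has no subexponential-time algorithms, arbitrary precedence constraints force the approximation ratio to grow linearly with the number of machine types. For a fixed number $K$ of unrelated machines, the threshold is exactly $K$. For $K$ speeds or $K$ types, filtering followed by list scheduling is optimal up to an additive $O(\log K)$.

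We have not proved these bounds from $\mathcal P\ne\mathcal{NP}$ alone. All our own reductions take polynomial time, and the stronger assumption enters only through Lemma 1. It would suffice to show that, for every $\gamma$, $\mathrm{Expansion}(\beta,\gamma)$ is $\mathcal{NP}$-hard for some constant $\beta$. The recently announced $\mathcal{NP}$-hardness of uniform sparsest cut within every constant [Ope] suggests that this may be within reach. It also remains open whether the logarithmic term in Theorem 4 is necessary.
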